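# CONTINUOUS LISTS OF LOCAL MINIMIZERS FOR MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Hoheisel and Kanzow showed that every KKT point of an MPVC-convex program with convex objective is a local minimizer. Even for a strictly convex objective, however, such a point cannot always be chosen continuously in the data. We ask how many continuous maps of the parameter are needed so that, at every parameter, one of them is exactly a local minimizer. Consider semialgebraic MPVC-convex families with $d$ parameters, $l$ vanishing constraints, a fixed nonempty feasible set and a strictly convex, level-bounded objective. We prove that the worst case is exactly $\min\{d+1,2^l\}$, and that it is attained under MPVC-LICQ. The bound $d+1$ also holds for nonconvex semialgebraic families whose local minimizers exist, are strict and satisfy MPVC-LICQ. It follows from a selection theorem for lower semicontinuous semialgebraic maps with finite nonempty values. For $l$ uncoupled copies of a planar example, approximating weakly stationary, T-stationary, strongly stationary and globally optimal points takes exactly $1$, $2$, $l+1$ and $2^l$ maps, respectively.

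*Keywords:* mathematical programs with vanishing constraints, parametric optimization, strong stationarity, continuous selections, topological complexity

*MSC 2020:* 90C30, 90C31, 90C33, 54C65, 14P10

## 1. Introduction

We study families of *mathematical programs with vanishing constraints* (MPVCs),

$$
\begin{aligned}
\min_x\quad & f(x,p)\\
\text{s.t.}\quad & g_i(x,p)\le 0 && (i=1,\dots,m),\\
& h_j(x,p)=0 && (j\in J),\\
& H_i(x,p)\ge 0,\quad G_i(x,p)H_i(x,p)\le 0 && (i=1,\dots,l),
\end{aligned}
\tag{1}
$$

where $x\in\mathbb R^n$, the set $J$ is finite, and the parameter $p$ ranges over a nonempty semialgebraic set $P$ of dimension $d$. All functions are assumed to be semialgebraic and continuous on $\mathbb R^n\times P$, with jointly continuous gradients in $x$. Polynomial data are the main example.

MPVCs were introduced in [1]. Hoheisel and Kanzow [9] proved that they share a basic property of convex programs. If $f$ and the $g_i$ are convex and the $h_j,G_i,H_i$ are affine, then every KKT point is a local minimizer, although the feasible set need not be convex. They illustrate this with the family

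$$
\min\ (x-a)^2+(y-b)^2\quad\text{s.t.}\quad x\ge0,\quad xy\le0,
\tag{2}
$$

which they solve for two values of $(a,b)$, see [9, Example 3.6].

The analogy with convex programming fails when $(a,b)$ moves. The projection onto a closed convex set is continuous, but no continuous map of $(a,b)$ always returns a KKT point of (2). Two maps, on the other hand, are enough for one of them always to do so. This suggests the question of the present paper:

*How many continuous maps $\varphi_1,\dots,\varphi_N\colon P\to\mathbb R^n$ are needed so that, for every $p$, at least one $\varphi_j(p)$ is a local minimizer of (1)?*

We call such a collection a *list*. Suppose that the constraints are fixed and as above, and that the objective is strictly convex and level-bounded. Solving each of the $2^l$ convex branches then gives a list. For global minimizers this length cannot be reduced in general, even if $d=1$. For local minimizers we show that $\min\{d+1,2^l\}$ maps suffice and that this is sharp for all $d$ and $l$ (Corollary 4.3 and Theorem 5.2). The bound $d+1$ also holds without convexity, provided that local minimizers exist and all of them satisfy MPVC-LICQ and the second-order sufficient condition of [9] (Corollary 4.2).

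Earlier work in parametric optimization is mostly local or concerns a single parameter. Strong stability [14] yields one continuous solution map near a given point, sensitivity for MPVCs is studied in [12], and the jumps forced on path-following methods are analyzed in [7]. Lists of learned initial points are investigated experimentally in [19].

The closest results are topological. Counting continuous branches goes back to Schwarz [18] and Smale [20], and a covering of a $d$-dimensional space has Schwarz genus at most $d+1$. That bound requires local continuous sections. In (2) there is none near $(a,b)=(0,0)$, and an exact list has to work at such points too. Choban [3] proved that a lower semicontinuous map from a $d$-dimensional paracompact space to the nonempty closed subsets of a complete metric space has an upper semicontinuous selection with at most $d+1$ values. Such a selection need not admit any finite list. By Baire's theorem, the inverse of the standard map from the Cantor set onto $[0,1]$ is a counterexample. Our Theorem 3.3 produces $d+1$ continuous single-valued maps in the semialgebraic, finite-valued case, with no assumption on local sections. To our knowledge, it is new, as are its consequences for ordinary nonlinear programs.

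Section 2 collects definitions and known facts. Section 3 proves the selection theorem, and Section 4 applies it to (1). Section 5 contains the lower bounds and compares the stationarity concepts. Section 6 makes some final remarks.

Throughout, $\|\cdot\|$ is the maximum norm and distances refer to it. The Euclidean norm is $\|\cdot\|_2$, and $\operatorname{gph}$ denotes the graph of a set-valued map.

## 2. Preliminaries

Let $X(p)$ be the feasible set of (1), and let $x^*\in X(p)$. We write $I_g$ for the set of active indices of $g$. The sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$ sort the vanishing constraints by the sign of $H_i$ (first subscript) and of $G_i$ (second subscript) at $x^*$. We put $I_+:=I_{+0}\cup I_{+-}$ and $I_0:=I_{0+}\cup I_{00}\cup I_{0-}$, and

$$
L:=f+\sum_i\lambda_ig_i+\sum_j\mu_jh_j-\sum_i\eta_i^HH_i+\sum_i\eta_i^GG_i .
$$

**Definition 2.1** ([4], [9], [10]). The point $x^*$ is *weakly stationary* if $\nabla_xL=0$ at $x^*$ for multipliers satisfying

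$$
\begin{gathered}
\lambda_i\ge0\ (i\in I_g),\qquad \lambda_i=0\ (i\notin I_g),\qquad \eta_i^H=0\ (i\in I_+),\qquad \eta_i^H\ge0\ (i\in I_{0-}),\\
\eta_i^G=0\ (i\in I_{+-}\cup I_{0-}\cup I_{0+}),\qquad \eta_i^G\ge0\ (i\in I_{+0}\cup I_{00}).
\end{gathered}
$$

It is *T-stationary*, *M-stationary* or *strongly stationary* if the multipliers can be chosen so that, for all $i\in I_{00}$, respectively,

$$
\eta_i^G\eta_i^H\le0,\qquad \eta_i^G\eta_i^H=0,\qquad\text{or}\qquad \eta_i^G=0\le\eta_i^H .
$$

The corresponding sets of points are denoted by $W(p)\supseteq T(p)\supseteq M(p)\supseteq S(p)$. The sets of local and global minimizers are $\mathrm{Loc}(p)$ and $\mathrm{Glob}(p)$. Strong stationarity is equivalent to the KKT conditions [1].

*MPVC-LICQ* holds at $x^*$ if the gradients of $g_i$ $(i\in I_g)$, $h_j$ $(j\in J)$, $H_i$ $(i\in I_0)$ and $G_i$ $(i\in I_{+0}\cup I_{00})$ are linearly independent. The program is *MPVC-convex* if the $g_i$ are convex and the $h_j,G_i,H_i$ are affine in $x$. We use three facts from [9].

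**(F1)** A local minimizer satisfying MPVC-LICQ is strongly stationary.

**(F2)** A strongly stationary point of an MPVC-convex program with convex objective is a local minimizer [9, Corollary 3.5].

**(F3)** For $C^2$ data, a strongly stationary point is a strict local minimizer if $\xi^T\nabla^2_{xx}L\,\xi>0$ for all $\xi\in\mathcal C(x^*)\setminus\{0\}$ [9, Theorem 4.4]. Here $\mathcal C(x^*)$ is defined by

$$
\begin{gathered}
\nabla g_i^T\xi\le0\ (i\in I_g),\quad \nabla h_j^T\xi=0\ (j\in J),\quad \nabla H_i^T\xi=0\ (i\in I_{0+}),\quad \nabla G_i^T\xi\le0\ (i\in I_{+0}),\\
\nabla H_i^T\xi\ge0\ (i\in I_{00}\cup I_{0-}),\quad (\nabla H_i^T\xi)(\nabla G_i^T\xi)\le0\ (i\in I_{00}),
\end{gathered}
$$

with equality in each linear inequality whose multiplier is positive.

**Definition 2.2.** Let $\Phi\colon P\rightrightarrows\mathbb R^n$. Continuous maps $\varphi_1,\dots,\varphi_N\colon P\to\mathbb R^n$ form a *list* for $\Phi$ if for every $p$ there is a $j$ with $\varphi_j(p)\in\Phi(p)$. They form an *$\varepsilon$-list* if for every $p$ there is a $j$ with $\operatorname{dist}(\varphi_j(p),\Phi(p))<\varepsilon$. The least possible lengths are $N(\Phi)$ and $N_\varepsilon(\Phi)$.

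Nothing is required of the other values $\varphi_j(p)$. In particular, they may be infeasible.

The map $\Phi$ is *lower semicontinuous* (lsc) if $p^\nu\to p$ and $x\in\Phi(p)$ imply $\operatorname{dist}(x,\Phi(p^\nu))\to0$. It is *semialgebraic* if its graph is. We need the following facts of semialgebraic geometry, see [5, Chapters 3 and 8].

**(S1)** A semialgebraic map with finite values has values of bounded cardinality. Its domain has a finite semialgebraic partition such that, over each part, the graph is a disjoint union of graphs of continuous semialgebraic maps. These graphs can be chosen to lie inside, or be disjoint from, a given semialgebraic set.

**(S2)** A semialgebraic set is semialgebraically homeomorphic to a union of relatively open simplices of a finite simplicial complex, compatibly with any given finite semialgebraic partition.

**(S3)** A continuous semialgebraic function on a relatively closed semialgebraic subset of $P$ has a continuous semialgebraic extension to $P$.

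Finally, we use two classical covering theorems.

**(C1)** (Lebesgue, see [11].) If finitely many closed sets cover an $l$-dimensional cube and none of them meets two opposite facets, then $l+1$ of them have a common point.

**(C2)** (Knaster, Kuratowski and Mazurkiewicz [13].) Let closed sets $K_v$ be indexed by the vertices of a simplex. If each face is covered by the sets indexed by its vertices, then all $K_v$ have a common point.

## 3. A selection theorem

A limit of local minimizers need not be a local minimizer, so the maps of interest do not have closed graphs. The first lemma deals with this. It is a semialgebraic counterpart of a theorem of Michael [15]. Closures of graphs are taken in $P\times\mathbb R^n$.

**Lemma 3.1.** *Let $\Phi\colon P\rightrightarrows\mathbb R^n$ be semialgebraic and lsc, with finite nonempty values in a fixed bounded set. Then there is a semialgebraic lsc map $\Psi$ with nonempty values such that $\operatorname{cl}\operatorname{gph}\Psi\subseteq\operatorname{gph}\Phi$.*

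Proof. We use induction on $k:=\max_p|\Phi(p)|$. Let $U:=\{p\mid |\Phi(p)|=k\}$. For $p\in U$, surround the points of $\Phi(p)$ by small disjoint balls. By lower semicontinuity, each ball contains a point of $\Phi(p')$ for $p'$ near $p$, and by the choice of $k$ there are no further points. Hence $U$ is open in $P$, and on $U$ the map $\Phi$ is locally given by $k$ continuous maps. If $U=P$, which is the case for $k=1$, we take $\Psi:=\Phi$.

Otherwise $A:=P\setminus U$ is nonempty and closed in $P$. The induction hypothesis, applied to $\Phi|_A$, defines $\Psi$ on $A$. For $p\in U$, put $\delta(p):=\operatorname{dist}(p,A)>0$. Let $\Psi(p)$ consist of all $y\in\Phi(p)$ for which there are $q\in A$ and $x\in\Psi(q)$ with

$$
\|q-p\|<2\delta(p),\qquad \|y-x\|<\operatorname{dist}(x,\Phi(p))+\delta(p).
\tag{3}
$$

Then $\Psi$ is semialgebraic and has nonempty values. It is lsc on $U$, because the inequalities (3) persist when $(p,y)$ moves along one of the $k$ continuous maps.

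Let $p\in A$, $x\in\Psi(p)$ and $p^\nu\to p$. By the induction hypothesis, we only need to consider $p^\nu\in U$. Choose $q^\nu\in A$ with $\|q^\nu-p^\nu\|<2\delta(p^\nu)$. Then $q^\nu\to p$, so there are $x^\nu\in\Psi(q^\nu)$ with $x^\nu\to x$. A point $y^\nu\in\Phi(p^\nu)$ nearest to $x^\nu$ belongs to $\Psi(p^\nu)$, and $y^\nu\to x$ since $\Phi$ is lsc. Thus $\Psi$ is lsc on $P$.

It remains to consider a sequence $(p^\nu,y^\nu)\in\operatorname{gph}\Psi$ with limit $(p,y)\in P\times\mathbb R^n$. If $p\in U$, or if infinitely many $p^\nu$ lie in $A$, then $y\in\Phi(p)$ by what we already know. So let $p\in A$ and $p^\nu\in U$, and take $(q^\nu,x^\nu)$ as in (3). Then $q^\nu\to p$, and along a subsequence $x^\nu\to x$. The induction hypothesis gives $x\in\Phi(p)$. Hence $\operatorname{dist}(x^\nu,\Phi(p^\nu))\to0$, and (3) yields $y=x\in\Phi(p)$. □

The next lemma is the main step. Covers in which every point is missed at most $d$ times go back to Ostrand [16]. Here the sets of the cover must also carry selections that remain continuous at points where several solutions merge.

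**Lemma 3.2.** *Let $P$ be a union of open simplices of dimension at most $d$ of a finite simplicial complex. Let $\Psi\colon P\rightrightarrows\mathbb R^n$ be lsc with nonempty values, and let $Z\supseteq\operatorname{gph}\Psi$ be bounded and closed in $P\times\mathbb R^n$. Suppose that, over each open simplex in $P$, the set $Z$ is a finite disjoint union of graphs of continuous semialgebraic maps, each contained in or disjoint from $\operatorname{gph}\Psi$.*

*Then, for every $N$, there are relatively closed semialgebraic sets $E_1,\dots,E_N\subseteq P$ and continuous semialgebraic selections $s_j$ of $\Psi|_{E_j}$ such that each point of $P$ lies outside at most $d$ of the $E_j$.*

Proof. We call the maps whose graphs make up $\operatorname{gph}\Psi$ over an open simplex $\sigma\subseteq P$ the *sheets* over $\sigma$.

*Step 1: Continuation of sheets.* Let $s$ be a sheet over $\sigma$, and let $p\in P\cap\operatorname{cl}\sigma$. The cluster set of $s$ at $p$ is the intersection of the closures of $s(\sigma\cap B)$, where $B$ runs through the balls around $p$. These closures are nested, nonempty, compact and connected, so the cluster set is nonempty and connected. It lies in the finite fiber of $Z$ over $p$, and is therefore a single point. Thus $s$ has a continuous extension $\bar s$ to $P\cap\operatorname{cl}\sigma$, whose graph lies in $Z$.

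Now let $\tau\subseteq P$ be a proper face of $\sigma$, and let $s'$ be a sheet over $\tau$. We claim that $\bar s|_\tau=s'$ for some sheet $s$ over $\sigma$. Fix $p\in\tau$ and approach it from $\sigma$. Since $\Psi$ is lsc and there are finitely many sheets, some $s$ satisfies $\bar s(p)=s'(p)$. The graph of $\bar s|_\tau$ is connected and lies in a finite disjoint union of continuous graphs over $\tau$. It therefore equals the graph of $s'$, which proves the claim. By continuity, $\bar s=\bar s'$ on $P\cap\operatorname{cl}\tau$.

A *chain* is a sequence $F=(\sigma_0,\dots,\sigma_k)$ of open simplices in $P$, each a proper face of the next. Using the claim and induction on $k$, we assign to each chain a sheet $s_F$ over its last member such that

$$
\bar s_F|_\tau=s_{F'}\quad\text{whenever } F' \text{ is an initial segment of } F \text{ ending in } \tau .
\tag{4}
$$

*Step 2: The sets $E_j$.* Let $t_v(p)$ be the barycentric coordinate of $p$ at the vertex $v$. Choose distinct positive integers $e(j,v)$ for all $j\le N$ and all vertices $v$, and define weights $w_{j,v}$ by

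$$
\log_2 w_{j,v}=(d+1)\,2^{e(j,v)}.
$$

Let $E_j$ be the set of all $p\in P$ such that, for any two distinct vertices $u,v$,

$$
w_{j,u}t_u(p)\ge2w_{j,v}t_v(p)\qquad\text{or}\qquad w_{j,v}t_v(p)\ge2w_{j,u}t_u(p).
$$

This set is closed in $P$. If $p\notin E_j$, there are distinct vertices $u,v$ with $t_u(p),t_v(p)>0$ and

$$
\big|\log_2 (w_{j,u}t_u(p))-\log_2(w_{j,v}t_v(p))\big|<1 .
\tag{5}
$$

Suppose that this happens for $d+1$ indices $j$. Choosing one pair $\{u,v\}$ for each of them gives a multigraph with $d+1$ edges on at most $d+1$ vertices. It contains a cycle $v_1,\dots,v_k,v_{k+1}=v_1$ with $2\le k\le d+1$, whose edges belong to distinct indices $j_1,\dots,j_k$. When we sum the differences in (5) around the cycle, the barycentric coordinates cancel, and we obtain

$$
(d+1)\,\Big|\sum_{i=1}^k\big(2^{e(j_i,v_i)}-2^{e(j_i,v_{i+1})}\big)\Big|<d+1 .
$$

A signed sum of distinct powers of two is a nonzero integer, so this is impossible. Hence $p$ lies outside at most $d$ of the sets $E_j$.

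*Step 3: The selections.* For $p\in E_j$, list the vertices with $t_v(p)>0$ as $v_0,\dots,v_k$, in decreasing order of $w_{j,v}t_v(p)$. There are no ties. Consider the open simplices spanned by $\{v_0\},\{v_0,v_1\},\dots,\{v_0,\dots,v_k\}$. Those contained in $P$ form a chain $F_j(p)$ whose last member contains $p$. We define

$$
s_j(p):=s_{F_j(p)}(p)\in\Psi(p).
$$

This map is semialgebraic. To prove continuity, let $p^\nu\to p$ in $E_j$. For large $\nu$, the ordering at $p^\nu$ begins with $v_0,\dots,v_k$, since the strict inequalities persist and all other coordinates tend to zero. Thus $F_j(p)$ is an initial segment of $F_j(p^\nu)$. Along any subsequence on which $F_j(p^\nu)$ equals a fixed chain $F$, we get from (4) that

$$
s_j(p^\nu)=s_F(p^\nu)\to\bar s_F(p)=s_j(p).
$$

As there are only finitely many chains, $s_j$ is continuous. □

**Theorem 3.3.** *Let $P$ be semialgebraic of dimension $d$, and let $\Phi\colon P\rightrightarrows\mathbb R^n$ be semialgebraic and lsc with finite nonempty values. For every $N$, there are continuous semialgebraic maps $\varphi_1,\dots,\varphi_N\colon P\to\mathbb R^n$ such that, at each $p\in P$, we have $\varphi_j(p)\in\Phi(p)$ for all but at most $d$ indices $j$. In particular, $N(\Phi)\le d+1$.*

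Proof. Compose $\Phi$ with the homeomorphism $x\mapsto x/(1+\|x\|)$ onto the open unit ball. Apply Lemma 3.1 to the resulting map, and put $Z:=\operatorname{cl}\operatorname{gph}\Psi$. This set has finite fibers. By (S1) and (S2), the assumptions of Lemma 3.2 hold after a semialgebraic homeomorphism of $P$. Undoing both homeomorphisms, we obtain continuous semialgebraic selections of $\Phi$ on relatively closed sets $E_j$, with each point outside at most $d$ of them. Extend these selections to $P$ by (S3). □

## 4. Lists of local minimizers

We now return to (1). The persistence argument in the following proof is classical, compare [17].

**Theorem 4.1.** *Suppose that, for each $p\in P$, the program (1) has a local minimizer and all its local minimizers are strict. Suppose also that the constraints do not depend on $p$, or that MPVC-LICQ holds at every local minimizer. Then:*

(a) *$\mathrm{Loc}$ has a list of $d+1$ semialgebraic maps.*

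(b) *If all $X(p)$ lie in one compact set and $\varepsilon>0$, the list can be chosen so that, for each $p$, it contains a local minimizer whose value is within $\varepsilon$ of the global optimal value.*

Proof. The map $\mathrm{Loc}$ is semialgebraic by the Tarski–Seidenberg theorem. Each strict local minimizer is the unique minimizer over the feasible points of some ball with rational center and radius. Hence $\mathrm{Loc}(p)$ is countable and, being semialgebraic, finite.

To prove lower semicontinuity, let $x^*\in\mathrm{Loc}(p)$ and $p^\nu\to p$. We first find points $\xi^\nu\in X(p^\nu)$, for large $\nu$, with $\xi^\nu\to x^*$. For fixed constraints, take $\xi^\nu:=x^*$. Under MPVC-LICQ, apply the implicit function theorem to the equations

$$
g_i=0\ (i\in I_g),\qquad h_j=0\ (j\in J),\qquad H_i=0\ (i\in I_0),\qquad G_i=0\ (i\in I_{+0}).
$$

Solutions close to $x^*$ satisfy the remaining constraints by continuity.

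Choose a closed ball $B$ around $x^*$ such that $x^*$ is the unique minimizer of $f(\cdot,p)$ on $X(p)\cap B$. Let $x^\nu$ minimize $f(\cdot,p^\nu)$ on $X(p^\nu)\cap B$. Since $f(x^\nu,p^\nu)\le f(\xi^\nu,p^\nu)$, every cluster point of $\{x^\nu\}$ lies in $X(p)\cap B$ and has value at most $f(x^*,p)$. Thus $x^\nu\to x^*$. For large $\nu$, the point $x^\nu$ is interior to $B$, so $x^\nu\in\mathrm{Loc}(p^\nu)$. Theorem 3.3 now gives (a).

In the situation of (b), the optimal value $v(p)$ is attained and is a lower semicontinuous function of $p$. Therefore

$$
\Phi(p):=\{x\in\mathrm{Loc}(p)\mid f(x,p)<v(p)+\varepsilon\}
$$

is again semialgebraic and lsc with finite nonempty values, and Theorem 3.3 applies. □

Combining this with (F1) and (F3) gives a global consequence of the second-order condition of [9]. Neither strict complementarity nor strong stability is required.

**Corollary 4.2.** *Let the data be $C^2$ in $x$. Suppose that every program of the family has a local minimizer, and that every local minimizer satisfies MPVC-LICQ and the condition in (F3). Then $N(\mathrm{Loc})\le d+1$.*

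For fixed MPVC-convex constraints, no constraint qualification is needed.

**Corollary 4.3.** *Let (1) be MPVC-convex, with constraints independent of $p$ and feasible set $X\ne\emptyset$. Let each $f(\cdot,p)$ be strictly convex with bounded level sets. Then*

$$
N(\mathrm{Loc})\le\min\{d+1,\,2^l\}.
$$

*If MPVC-LICQ holds on $X$, then $\mathrm{Loc}=S$.*

Proof. The set $X$ is the union of the closed convex branches

$$
X_I:=\{x\mid g(x)\le0,\ h(x)=0,\ H_i(x)=0\ (i\in I),\ H_i(x)\ge0\ge G_i(x)\ (i\notin I)\},
$$

where $I\subseteq\{1,\dots,l\}$. On each nonempty branch, $f(\cdot,p)$ has a unique local minimizer $x_I(p)$, which is global on that branch. Near a point $x\in X$, only the branches containing $x$ matter. Hence

$$
x\in\mathrm{Loc}(p)\iff x=x_I(p)\ \text{ for all } I \text{ with } x\in X_I,
\tag{6}
$$

and all local minimizers are strict. The best of the points $x_I(p)$ is a global minimizer, so Theorem 4.1 gives the bound $d+1$.

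The persistence argument, applied on $X_I$, shows that each $x_I$ is continuous. By (6), these maps form a list, which gives the bound $2^l$. The last assertion follows from (F1) and (F2). □

**Corollary 4.4.** *In Corollary 4.3, let $P$ be a polytope, let the $g_i$ be affine, and let $f(x,p)=\frac12x^TQx+(c+Bp)^Tx$ with $Q$ positive definite. Then $\mathrm{Loc}$ has a list of $d+1$ piecewise affine, and hence Lipschitz continuous, maps.*

Proof. Each $x_I$ is an affine map followed by a projection onto a polyhedron in the $Q$-norm, so it is piecewise affine. Triangulate $P$ linearly so that all $x_I$ are affine on each simplex, and so that the polyhedral sets $\{p\mid x_I(p)\in X_{I'}\}$ and $\{p\mid x_I(p)=x_{I'}(p)\}$ are subcomplexes.

By (6), Lemma 3.2 applies to $\Psi:=\mathrm{Loc}$, with $Z$ the union of the graphs of the $x_I$. The sets $E_j$ constructed there are finite unions of polytopes, and the $s_j$ are piecewise affine. They therefore have piecewise affine extensions to $P$. □

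The parameter may also comprise all the data. Consider all feasible programs of a given size with a strictly convex quadratic objective, affine functions $g_i,h_j,G_i,H_i$, and MPVC-LICQ at all feasible points. Their coefficient vectors form a semialgebraic set, and their local minimizers are strict by (6). By Theorem 4.1, a single list of length $O\big(n(n+m+|J|+l)\big)$ serves all of them.

**Example 4.5.** Neither strictness nor the assumption on the constraints can be omitted from Theorem 4.1, even for $l=0$. Let $P=\mathbb R^2$, and consider

$$
\min\ p^Tx\ \ \text{s.t.}\ \ \|x\|_2^2\le1,\qquad\text{and}\qquad \min\ \|x-(1,0)\|_2^2\ \ \text{s.t.}\ \ p^Tx=0 .
$$

At $p=0$, strictness fails in the first family and the constraint qualification fails in the second. In both families, the minimizer is unique and constant on each open ray from $p=0$, and these minimizers fill a circle. By continuity, every point of that circle would have to be one of the values $\varphi_j(0)$. So no finite list exists.

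## 5. Lower bounds

We restrict (2) to the line $a+b=1$. Put

$$
V:=\{(x,y)\mid x\ge0,\ xy\le0\},\qquad c(t):=(t,1-t),
$$

with $H=x$ and $G=y$, and consider

$$
\min\ \tfrac12\|z-c(t)\|_2^2\quad\text{s.t.}\quad z=(x,y)\in V .
\tag{7}
$$

The multipliers are $\eta^H=x-t$ and $\eta^G=1-t-y$. Checking the five index sets shows that the stationary points other than the origin are

$$
\alpha(t):=(t,\min\{0,1-t\})\quad(t>0),\qquad \beta(t):=(0,1-t)\quad(t<1),
$$

and that they are strongly stationary. The origin is weakly stationary for $t\le1$, T-stationary for $0\le t\le1$, M-stationary for $t\in\{0,1\}$, and never strongly stationary. We extend the two maps by $\alpha(0)=\beta(1)=0$. For $t\in[-1,2]$, the graph of $M$ is then the union of the compact arcs

$$
\mathcal A_1:=\{(t,\alpha(t))\mid 0\le t\le2\},\qquad \mathcal A_0:=\{(t,\beta(t))\mid -1\le t\le1\}.
$$

Their distance is at least $1/3$, because $\max\{|t-s|,\,t,\,1-s\}\ge1/3$ for all $s,t$.

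Our first result concerns $l\ge1$ uncoupled copies of (7):

$$
\min\ \tfrac12\sum_{i=1}^l\|z_i-c(p_i)\|_2^2\quad\text{s.t.}\quad z\in V^l,\qquad p\in P:=[-1,2]^l .
\tag{8}
$$

The upper bound in part (b) borrows the idea of crooked partitions from continuum theory, see Bing [2] and the folds of Hoehn and Oversteegen [8].

**Theorem 5.1.** *For the family (8) and $0<\varepsilon<1/6$, the following statements hold:*

(a) $N_\varepsilon(W)=N(W)=1$.

(b) $N_\varepsilon(T)=2$.

(c) $N_\varepsilon(M)=N_\varepsilon(S)=N(S)=N(\mathrm{Loc})=l+1$.

(d) $N_\varepsilon(\mathrm{Glob})=N(\mathrm{Glob})=2^l$.

Proof. All the solution sets are products of the corresponding sets for (7).

(a) In each coordinate, use $\alpha(\max\{p_i,0\})$.

(b) For the lower bound, it suffices to treat $l=1$. Suppose that one map $\varphi$ is an $\varepsilon$-list. For $t\le1/2$, the point $\beta(t)$ has distance at least $1/2$ from the other points of $T(t)$. Thus the continuous function $\|\varphi(t)-\beta(t)\|$ avoids $[\varepsilon,1/2-\varepsilon]$ on $[-1,1/2]$. It is less than $\varepsilon$ at $t=-1$, and hence also at $t=1/2$. Starting from $t=2$, we get $\|\varphi(1/2)-\alpha(1/2)\|<\varepsilon$ in the same way. This contradicts $\|\alpha(1/2)-\beta(1/2)\|=1/2$.

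For the upper bound, we parametrize the T-stationary points of (7) by the continuous curve

$$
(\zeta(s),\gamma(s)):=\begin{cases}(s,\ \beta(s)), & s\le1,\\ (2-s,\ 0), & 1\le s\le2,\\ (s-2,\ \alpha(s-2)), & s\ge2.\end{cases}
$$

Note that $s-2\le\zeta(s)\le s$. Put $\delta:=\varepsilon/6$ and $u(t):=(t-\delta)/(1-2\delta)$. For $t\in[-1,2]$, we have $|u(t)-t|\le4\delta$, so $-2<u(t)<3$. Define the relatively open set

$$
O:=\{(t,z)\in[-1,2]\times\mathbb R^2\mid \exists\,\tau:\ |u(t)-\zeta(\tau)|<\delta,\ \|z-\gamma(\tau)\|<\delta\}.
$$

We claim that $(t,z)\in O$ implies $\operatorname{dist}(z,T(t))<\varepsilon$. If $\tau\le2$, then $u(t)<1+\delta$, which gives $t\le1$. If $\tau\ge1$, then $u(t)>-\delta$, which gives $t\ge0$. So the point $\beta(t)$, $0$ or $\alpha(t)$ corresponding to the piece that contains $\tau$ lies in $T(t)$. Its distance from $\gamma(\tau)$ is at most $|t-\zeta(\tau)|<5\delta$, which proves the claim.

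Call a map $\varphi\colon P\to(\mathbb R^2)^k$ *good at $p$* if $(p_i,\varphi(p)_i)\in O$ for all $i\le k$. By induction on $k\le l$, we construct continuous maps $\varphi,\psi$ such that one of them is good at each $p$. For $k=0$, there is nothing to do.

Given $\varphi,\psi$ for some $k<l$, the two sets on which they are not good are closed and disjoint. Choose a continuous function $s\colon P\to[-2,5]$ that equals $-2$ where $\varphi$ is not good and $5$ where $\psi$ is not good. Define the following continuous functions of $p$:

$$
u:=u(p_{k+1}),\qquad \tau:=\operatorname{median}\{u,s,u+2\},\qquad e:=u-\zeta(\tau),\qquad e':=u-\zeta(s).
$$

Since $\zeta(-2)<u<\zeta(5)$, the map $\varphi$ is good where $e'\le0$, and $\psi$ is good where $e'\ge0$. Moreover,

$$
e<0\ \Longrightarrow\ u<1,\ e'<0;\qquad\qquad e>0\ \Longrightarrow\ u>0,\ e'>0 .
\tag{9}
$$

Indeed, let $e<0$. Then $\zeta(\tau)>u\ge\tau-2$, so $\tau<2$ and $u<\zeta(\tau)\le1$. Also $\tau\ne u$, since $\zeta(u)\le u$. Hence $\tau=s$ or $s>u+2$, and in both cases $\zeta(s)>u$. The second implication is symmetric.

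The closed sets

$$
\begin{aligned}
R_1&:=\{e\le-\delta/2\}, & R_2&:=\{|e|\le\delta/2,\ e'\le0\},\\
R_3&:=\{|e|\le\delta/2,\ e'\ge0\}, & R_4&:=\{e\ge\delta/2\}
\end{aligned}
$$

cover $P$. By (9), we have $R_1\cap R_3=R_2\cap R_4=\emptyset$. Thus the maps

$$
\varphi^+:=\begin{cases}(\varphi,\gamma(u))&\text{on }R_1,\\ (\psi,\gamma(\tau))&\text{on }R_3,\end{cases}\qquad
\psi^+:=\begin{cases}(\varphi,\gamma(\tau))&\text{on }R_2,\\ (\psi,\gamma(u+2))&\text{on }R_4\end{cases}
$$

are continuous. They are good on their domains, because (9) gives $\zeta(u)=u$ on $R_1$ and $\zeta(u+2)=u$ on $R_4$. Extending them to $P$ by Tietze's theorem completes the induction.

(c) Corollary 4.3 gives $\mathrm{Loc}=S$ and $N(S)\le l+1$. Since $S\subseteq M$, it remains to show that any $\varepsilon$-list $\varphi_1,\dots,\varphi_N$ for $M$ has $N\ge l+1$. For $\omega\in\{0,1\}^l$, let $K_\omega$ be the set of all $p$ for which some $j$ satisfies

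$$
\operatorname{dist}\big((p_i,\varphi_j(p)_i),\mathcal A_{\omega_i}\big)\le\varepsilon\qquad(i=1,\dots,l).
$$

These sets are closed and cover $P$. The set $K_\omega$ misses the facet $p_i=-1$ if $\omega_i=1$, and the facet $p_i=2$ if $\omega_i=0$. By (C1), some $p$ lies in $l+1$ of them. Since $2\varepsilon<1/3$, different words $\omega$ require different indices $j$.

(d) The branch minimizers $x_I$ form a list of length $2^l$. Conversely, the unique global minimizer of (7) is $\beta(t)$ for $t<1/2$ and $\alpha(t)$ for $t>1/2$. Approach $p^*:=(1/2,\dots,1/2)$ along the $2^l$ half-diagonals of $P$. For any $\varepsilon$-list, continuity shows that each of the $2^l$ points of $\{\alpha(1/2),\beta(1/2)\}^l$ is within $\varepsilon$ of some $\varphi_j(p^*)$. These points have mutual distance $1/2>2\varepsilon$. □

The proof of (d) uses only the diagonals of the cube. On this one-dimensional parameter set, global minimizers still need $2^l$ maps, while local minimizers need only two.

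Part (c) shows that the bound $d+1$ is attained when $d=l$. We now show that Corollary 4.3 is sharp for all $d$ and $l$, by coupling the copies of (7) along a binary tree. Rapidly decreasing weights are a known way of making such a coupling almost one-directional, see for instance [6].

**Theorem 5.2.** *Let $d\ge0$ and $l\ge1$, let $P$ be a $d$-dimensional simplex, and let*

$$
X:=\big(V\cap[-3,3]^2\big)^l .
$$

*This set is described by $l$ affine vanishing constraints and by bounds, with MPVC-LICQ at every point. There are a polynomial $f(z,p)$, strongly convex in $z\in\mathbb R^{2l}$ for each $p\in P$, and an $\varepsilon>0$ such that the family $\min\{f(z,p)\mid z\in X\}$ satisfies*

$$
N_\varepsilon(M)=N(S)=N(\mathrm{Loc})=\min\{d+1,\,2^l\}.
$$

Proof. We add the bounds $x_i\le3$ and $-3\le y_i\le3$ to the constraints of (8). Each coordinate then occurs in at most one of the gradients in the definition of MPVC-LICQ, so this condition holds. For $t\in[-1,2]$, we have $c(t)\in[-1,2]^2$. An active bound would thus have a negative multiplier in (7), so the bounds do not change the M-stationary points of (7).

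By Corollary 4.3, only the lower bound for $N_\varepsilon(M)$ has to be proved. We may assume $d+1\le2^l$. Otherwise, we construct $f$ on a face with $2^l$ vertices and compose it with an affine retraction onto that face.

*Step 1: A binary tree.* Label the vertices of $P$ by a set $\Lambda\subseteq\{0,1\}^l$ of $d+1$ words. Let $p_\omega$ $(\omega\in\Lambda)$ be the barycentric coordinates, and put $p_\omega:=0$ for $\omega\notin\Lambda$. For a shorter word $\nu$, let $p_\nu$ be the sum of the $p_\omega$ over all $\omega$ beginning with $\nu$. If $\nu$ has length $i<l$, define

$$
t_\nu(p):=\operatorname{median}\Big\{-1,\ \tfrac12+\tfrac12\,3^{i+1}(p_{\nu1}-p_{\nu0}),\ 2\Big\}.
$$

Since $p_\nu=p_{\nu0}+p_{\nu1}$, the inequality $p_\nu\ge3^{-i}$ implies

$$
t_\nu(p)\ge0\ \Longrightarrow\ p_{\nu1}\ge3^{-i-1},\qquad t_\nu(p)\le1\ \Longrightarrow\ p_{\nu0}\ge3^{-i-1}.
\tag{10}
$$

For a word $\nu$ of length $i\le l$, put

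$$
\Sigma_\nu:=\big\{(z_1,\dots,z_i,p)\ \big|\ p\in P,\ \ (t_{\nu_1\dots\nu_{k-1}}(p),z_k)\in\mathcal A_{\nu_k}\ \ (k=1,\dots,i)\big\}.
$$

These sets are compact. For distinct words of equal length they are disjoint, as the first differing letter shows. Starting from $p_\emptyset=1$, repeated use of (10) gives

$$
p_\omega\ge3^{-l}\quad\text{on }\Sigma_\omega\qquad(\omega\in\{0,1\}^l).
\tag{11}
$$

In particular, $\Sigma_\omega$ is empty for $\omega\notin\Lambda$.

By Tietze's theorem, there are continuous functions $\pi_i(z_1,\dots,z_{i-1},p)$, $i=1,\dots,l$, with $\pi_i=t_\nu(p)$ on $\Sigma_\nu$ for all words $\nu$ of length $i-1$.

For $w\in V\cap[-3,3]^2$, let $\mathcal N(w)$ be the cone of all combinations of constraint gradients that M-stationarity permits at $w$. By inspection of Definition 2.1, the map $\mathcal N$ has a closed graph. Induction on $i$, together with our description of the M-stationary points of (7), shows that the solutions $(z,p)\in X\times P$ of

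$$
c\big(\pi_i(z_1,\dots,z_{i-1},p)\big)-z_i\in\mathcal N(z_i)\qquad(i=1,\dots,l)
\tag{12}
$$

form exactly the set $\Sigma:=\bigcup_{\omega\in\Lambda}\Sigma_\omega$.

*Step 2: A strongly convex objective.* Let $\theta>0$. Choose polynomials $\tilde\pi_i(z_1,\dots,z_{i-1},p)$ within $\theta$ of $\pi_i$ on $X\times P$. For $\rho>0$, put

$$
f_0(z,p):=\sum_{i=1}^l\rho^{2i}\psi_i(z,p),\qquad \psi_i:=\tfrac12\|z_i-c(\tilde\pi_i)\|_2^2 .
$$

Let $D:=\operatorname{diag}(\rho I_2,\dots,\rho^lI_2)$. Since $\psi_i$ does not depend on $z_{i+1},\dots,z_l$, the $(j,k)$ block of $D^{-1}\nabla^2_{zz}f_0\,D^{-1}$ is

$$
\sum_{i\ge\max\{j,k\}}\rho^{2i-j-k}\,\nabla^2_{z_jz_k}\psi_i .
$$

The exponent vanishes only for $i=j=k$, and $\nabla^2_{z_iz_i}\psi_i=I_2$. Therefore, as $\rho\downarrow0$,

$$
D^{-1}\nabla^2_{zz}f_0\,D^{-1}\to I,\qquad \rho^{-2i}\nabla_{z_i}f_0\to z_i-c(\tilde\pi_i),
$$

uniformly on compact sets.

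Choose $R$ with $\|z\|_2\le R/2$ on $X$. Fix $\rho$ so small that $\nabla^2_{zz}f_0$ is positive definite for $\|z\|_2\le2R$ and $p\in P$, and that the error in the second limit is at most $\theta$ on $X\times P$. Now set

$$
f(z,p):=f_0(z,p)+(\|z\|_2/R)^{2\kappa},\qquad\kappa\in\mathbb N .
$$

The Hessian of the added term is at least $2\kappa R^{-2}(\|z\|_2/R)^{2\kappa-2}I$. For large $\kappa$, this exceeds $(1+\|\nabla^2_{zz}f_0\|_2)I$ whenever $\|z\|_2\ge2R$ and $p\in P$, because $f_0$ is a fixed polynomial. The gradient of the added term tends to zero uniformly on $X$. So, for large $\kappa$, the polynomial $f$ is strongly convex in $z$ on $\mathbb R^{2l}$, and

$$
\big\|\rho^{-2i}\nabla_{z_i}f-\big(z_i-c(\pi_i)\big)\big\|\le3\theta\quad\text{on }X\times P\qquad(i=1,\dots,l).
\tag{13}
$$

*Step 3: Counting.* Choose $\varepsilon>0$ such that $2\varepsilon<3^{-l}$ and the closed $2\varepsilon$-neighborhoods of the sets $\Sigma_\omega$, $\omega\in\Lambda$, are disjoint. Distances in $P$ are measured in barycentric coordinates.

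Since $\mathcal N(z_i)$ is a cone, a point $z\in X$ is M-stationary for $f(\cdot,p)$ exactly when $-\rho^{-2i}\nabla_{z_i}f\in\mathcal N(z_i)$ for all $i$. By (13) and the closedness of $\operatorname{gph}\mathcal N$, any cluster point of such pairs $(z,p)$ as $\theta\downarrow0$ solves (12). As $X\times P$ is compact, we can fix $\theta$ so that all these pairs lie within $\varepsilon$ of $\Sigma$.

Let $\varphi_1,\dots,\varphi_N$ be an $\varepsilon$-list for $M$. The closed sets

$$
K_\omega:=\{p\in P\mid \operatorname{dist}((\varphi_j(p),p),\Sigma_\omega)\le2\varepsilon\ \text{ for some } j\}\qquad(\omega\in\Lambda)
$$

cover $P$. By (11), we have $p_\omega>0$ on $K_\omega$. Hence each face of $P$ is covered by the sets indexed by its own vertices, and (C2) gives a point common to all $d+1$ sets. At this point, different words require different indices $j$. Thus $N\ge d+1$. □

## 6. Final remarks

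For MPVC-convex programs with convex objective, the KKT conditions are sufficient for local optimality, but the continuous dependence familiar from strictly convex programming is lost. Under the assumptions of Corollary 4.3, the number $\min\{d+1,2^l\}$ measures this loss exactly in the worst case. In the family (8), the growth with $l$ is tied to the theorem of Hoheisel and Kanzow itself. Their sufficiency result excludes the saddle point at the origin from the KKT points. Once that point is admitted, as it is by T-stationarity, two maps suffice for approximation. We have proved this last statement only for (8).

The upper bounds are existence results and do not provide an efficient algorithm. Their proof also depends on triangulation. We do not know whether the bound $d+1$ in Corollary 4.3 remains valid when the objective is merely continuous in the parameter and not semialgebraic.
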